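\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Proj}{\mathrm{Proj}}

\begin{document}

\title{On Path-Length Bounds in Constrained Online Convex Optimization without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online convex optimization in $\bbR^n$ with a time-varying constraint is studied. After each action, the algorithm sees only the constraint value and the gradients of the loss and the constraint at that action. Let $V$ be the path-length of the per-slot optimal actions. Vaze bounded the dynamic regret and the constraint violation by $O(1+V)$ when both functions are smooth and strongly convex and the feasible set near each action is also revealed, and left the convex case open. We settle that case, without the extra feedback. For smooth convex functions, the cumulative violation is $O(\sqrt{n\log (n+1)}\,(1+V))$ for every horizon $T$. Under Slater's condition, which cannot be dropped, so is the dynamic regret. Both bounds are optimal up to the logarithmic factor. For strongly convex functions we obtain a dimension-free bound with a better constant than before, again without the extra feedback. For nonsmooth convex functions we obtain $O((\sqrt{n\log T}+\log T)(1+V))$, and show that a factor $\log T/\log\log T$ is unavoidable.
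\end{abstract}

\section{Introduction}
In online convex optimization (OCO), an algorithm commits to an action $a_t$ in a convex set $\chi\subset\bbR^n$ before it learns anything about the convex loss $f_t$. Static regret compares its total loss over $T$ slots with that of one fixed action. Dynamic regret \cite{zinkevich} compares it with a sequence $\bu=(u_1,\dots,u_T)$, and is measured against the path-length $V_\bu=\sum_{t=2}^T\|u_t-u_{t-1}\|$. For arbitrary sequences the optimal rate is $\Theta(\sqrt{T(1+V_\bu)})$ \cite{ader}.

When the comparators are the per-slot optimizers $x_t^\star$, with path-length $V$, one can hope for a bound $O(1+V)$ that is free of $T$. This is easy if $x_t^\star$ can be computed after slot $t$, since it can then be played next. With one gradient per slot, such a bound is known for smooth and strongly convex losses \cite{mokhtari}, and for smooth convex losses whose gradients vanish at the optimizers \cite{yang}. For general convex losses, \cite{yang} gives $O(\sqrt{T(1+V)})$.

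Our subject is the constrained problem. Each slot also has a convex constraint $g_t(x)\le0$, unknown when $a_t$ is chosen, and $x_t^\star$ minimizes $f_t$ subject to it. The regret and the constraint violation must both be small. Regret $O(\sqrt{T(1+V)})$ was obtained in \cite{cao} with violation $O(T^{3/4}(1+V)^{1/4})$, and in \cite{liu} with a violation bound that depends on $T$ and on the variation of the functions $g_t$. The best general bounds that we know are those of Supantha and Sinha \cite{supantha}. Using projections onto the feasible set of each slot, they bound both the regret and the cumulative violation $\sum_t\max\{g_t(a_t),0\}$ by $O(\sqrt{T(1+V)})$. Using only first-order feedback, they obtain regret $O((1+V)\sqrt T)$ and violation $O(T^{3/4}+\sqrt{T(1+V)})$. Their regret bounds extend to all feasible comparator sequences, which ours do not. All of these guarantees are free of the dimension, and all grow polynomially in $T$ even if $V=0$.

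The closest work is that of Vaze \cite{vaze}, whose main theorem bounds both quantities by $O(1+V)$. It requires every $f_t$ and $g_t$ to be smooth and strongly convex. It also requires the feasible set within a radius $\mathsf{dist}>0$ of $a_t$ to be revealed, and the bound diverges as $\mathsf{dist}\to0$. The extension to functions that are only convex is posed there as an open problem.

We remove both the strong convexity and the feasible-set feedback. Without strong convexity, the distance to $x_t^\star$ need not contract, so a different argument is needed. Ours has two steps. First, we turn the feedback into a halfspace that contains $x_t^\star$, and whose distance from $a_t$ bounds both the regret and the violation in slot $t$. Second, we choose the actions so that the sum of these distances is at most a multiple of the length of any path through the halfspaces, plus a constant.

The second step is related to convex body chasing, where a player sees a convex set, moves into it, and pays for the movement. Chasing has been applied to dynamic regret in \cite{bubeck}, and to constrained OCO with a fixed comparator in \cite{sarkar}. Its competitive ratio is $O(\min\{n,\sqrt{n\log T}\})$ \cite{sellke,argue}, and no ratio that is free of $T$ can be $o(n)$ \cite{christianson}. Our player acts before seeing the set but does not pay for movement. We show that this allows the ratio $O(\sqrt{n\log(n+1)})$ for all $T$.

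Our contributions.
\begin{itemize}
\item For smooth convex functions, one algorithm has cumulative violation $O(\sqrt{n\log(n+1)}\,(1+V))$, and the same bound on the dynamic regret under Slater's condition (Theorem \ref{thm:main}). It does not know $T$, $V$ or the Slater margin. This improves on $\sqrt{T(1+V)}$ once $T$ is large compared with $(1+V)\,n\log(n+1)$.
\item For the functions considered in \cite{vaze}, we prove the main theorem of that paper with no feasible-set feedback and with a smaller contraction factor. Under Slater's condition, a dimension-free bound needs only the losses to be strongly convex (Theorem \ref{thm:strong}).
\item For nonsmooth convex functions, both quantities are $O((\sqrt{n\log T}+\log T)(1+V))$, given either a known Slater margin or the projections used in \cite{supantha} (Theorem \ref{thm:nonsmooth}).
\item We show that the factor $\sqrt n$ is necessary, and that without smoothness a factor $\log T/\log\log T$ is necessary. For convex functions, Slater's condition cannot be dropped from the regret bound, and the two-sided penalty of \cite{vaze} can be linear in $T$ even if $V=0$ (Theorem \ref{thm:lower}).
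\end{itemize}

Notation: Norms are Euclidean, and $\cB(x,r)$ is the closed ball with center $x$ and radius $r$. For a nonempty closed convex set $S$, $\Proj(x,S)$ is the point of $S$ nearest to $x$, and $\Delta(x,S)=\|x-\Proj(x,S)\|$. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

\section{System Model}
The algorithm knows a compact convex set $\chi\subset\bbR^n$ of diameter $D>0$. For $t=1,\dots,T$, the functions $f_t,g_t$ are convex on a neighborhood of $\chi$, and their subgradients on $\chi$ have norm at most $G$. An adversary may choose them after seeing $a_1,\dots,a_t$. The feasible set $\chi_t=\{x\in\chi:g_t(x)\le0\}$ is nonempty, and $x_t^\star$ minimizes $f_t$ over $\chi_t$. We put $V=\sum_{t=2}^T\|x_t^\star-x_{t-1}^\star\|$. If the minimizers are not unique, our upper bounds hold for every choice of them. The sets $\chi_t$ need not have a common point.

An instance is \emph{smooth} if the functions are differentiable and, for all $t$ and all $x,z\in\chi$,
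\begin{equation}\label{eq:smooth}
\frac{\nu_f}{2}\|z-x\|^2\le f_t(z)-f_t(x)-\ip{\nabla f_t(x)}{z-x}\le\frac{L_f}{2}\|z-x\|^2,
\end{equation}
and the same holds for $g_t$ with constants $\nu_g,L_g$. Here $L_f,L_g>0$ are known and $\nu_f,\nu_g\ge0$. Plain convexity is the case $\nu_f=\nu_g=0$.

An instance has \emph{Slater margin} $\xi>0$ if for every $t$ some $s_t\in\chi$ satisfies $g_t(s_t)\le-\xi$. The points $s_t$ are unknown and may vary arbitrarily. Smoothness and a Slater margin are assumed only where stated.

Information structure: After playing $a_t\in\chi$, the algorithm observes $g_t(a_t)$, $\nabla g_t(a_t)$ and $\nabla f_t(a_t)$. For nonsmooth functions, $\nabla$ denotes a subgradient chosen by the adversary. The model of \cite{vaze} provides all of this, and also the set $\chi_t\cap\cB(a_t,\mathsf{dist})$.

\begin{rem}
A Slater margin limits what can be gained by violating the constraint:
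\begin{equation}\label{eq:slater}
f_t(x)-f_t(x_t^\star)\ge-\frac{GD}{\xi}\,[g_t(x)]_+\qquad\text{for all }x\in\chi.
\end{equation}
This is clear if $g_t(x)\le0$. Otherwise let $\omega=g_t(x)/(g_t(x)+\xi)$. By convexity $x+\omega(s_t-x)\in\chi_t$, so $f_t(x_t^\star)\le f_t(x)+\omega GD$, which gives \eqref{eq:slater}.
\end{rem}

The dynamic regret, the cumulative violation and the two-sided penalty are, respectively,
$$R_d=\sum_{t=1}^T|f_t(a_t)-f_t(x_t^\star)|,\qquad P_g^+=\sum_{t=1}^T[g_t(a_t)]_+,\qquad P_g=\sum_{t=1}^T|g_t(a_t)-g_t(x_t^\star)|.$$
The first and third are the metrics of \cite{vaze}. Note that $R_d$ bounds the usual signed regret, and that $\sum_tg_t(a_t)\le P_g^+\le P_g$.

\section{Algorithm}
Algorithm \ref{alg:main} is our method for smooth instances. In slot $t$ it forms the quadratic models
\begin{align*}
F_t(x)&=\frac{f_t(a_t)-f_t(x_t^\star)+\ip{\nabla f_t(a_t)}{x-a_t}}{L_f}+\frac12\|x-a_t\|^2,\\
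Q_t(x)&=\frac{g_t(a_t)+\ip{\nabla g_t(a_t)}{x-a_t}}{L_g}+\frac12\|x-a_t\|^2.
\end{align*}
The constant term of $F_t$ is unknown, but it does not affect any minimizer. If $Q_t$ is negative somewhere on $\chi$, the algorithm minimizes $F_t$ subject to $Q_t\le0$. This is the moving balls step of Auslender, Shefi and Teboulle \cite{mba}, taken here from a point that may be infeasible. Otherwise it minimizes $Q_t$. In both cases the result $y_t$ turns out to be at least as close to $x_t^\star$ as $a_t$ is, which confines $x_t^\star$ to a known set $K_t$.

\begin{algorithm}
\caption{Algorithm for smooth instances}\label{alg:main}
\begin{algorithmic}[1]
\State Input $\chi,L_f,L_g$
\For{$t=1,2,\dots$}
\State Play $a_t=\textsc{Track}(K_1,\dots,K_{t-1})$ and observe $g_t(a_t),\nabla g_t(a_t),\nabla f_t(a_t)$
\If{$\min_{x\in\chi}Q_t(x)<0$}
\State $y_t=\arg\min\{F_t(x):x\in\chi,\ Q_t(x)\le0\}$
\Else
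\State $y_t=\arg\min\{Q_t(x):x\in\chi\}$
\EndIf
\State $K_t=\{x\in\chi:\|x-y_t\|\le\|x-a_t\|\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The subroutine \textsc{Track} (Algorithm \ref{alg:track}) summarizes the sets seen so far, for $t\ge0$, by the function
\begin{equation}\label{eq:h}
h_t(\theta)=\max\Big\{\ip{\theta}{u_t}-\sum_{s=1}^t\|u_s-u_{s-1}\|\ :\ u_0\in\chi,\ u_s\in K_s\text{ for }1\le s\le t\Big\},\qquad\theta\in\bbR^n.
\end{equation}
This is the convex conjugate of the work function, which Sellke \cite{sellke} used for chasing. It is convex and Lipschitz, hence differentiable almost everywhere. The endpoint of a maximizing path is a subgradient, so $\nabla h_t(\theta)\in\chi$ wherever the gradient exists.

\begin{algorithm}
\caption{\textsc{Track}}\label{alg:track}
\begin{algorithmic}[1]
\State Input $K_1,\dots,K_{t-1}$
\State Let $\sigma=1/(4\sqrt n)$, $\tau=\sqrt{2\ln(4n+4)}$ and $\Theta\sim N(0,\sigma^2I)$
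\State For a unit vector $v$, let $S_v=\{\theta:\|\theta\|\le1/2,\ \ip{v}{\theta}\le\sigma\tau\}$
\State Return the point $a\in\chi$ of least norm such that, for all unit vectors $v$ and all $b\in\bbR$,
\begin{equation}\label{eq:admissible}
\ip{v}{a}-b\le2\,\E\Big[\big(\ip{v}{\nabla h_{t-1}(\Theta)}-b\big)_+\mathbf 1\{\Theta\in S_v\}\Big].
\end{equation}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:track}
Let $K_1,K_2,\ldots\subseteq\chi$ be nonempty compact convex sets, where $K_t$ may depend on $a_1,\dots,a_t$. Then $a_t=\textsc{Track}(K_1,\dots,K_{t-1})$ is well defined. For every $T$ and every sequence $\bu$ with $u_t\in K_t$,
$$\sum_{t=1}^T\Delta(a_t,K_t)\le\Gamma_n\,(D+V_\bu),\qquad\text{where }\Gamma_n=46\sqrt{n\ln(4n+4)}.$$
\end{theorem}

The next lemma connects these distances to the regret and the violation. Write
$$d_t=\|a_t-y_t\|,\qquad C_g=G+L_gD,\qquad C_f=G+L_fD+\frac{2GD\,C_g}{\xi}.$$

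\begin{lemma}\label{lem:step}
In a smooth instance, let $a_t\in\chi$ be arbitrary and compute $y_t$ as in Algorithm \ref{alg:main}. There is $\alpha_t\in[0,1]$ such that, with $\rho_t=\alpha_t\nu_f/L_f+(1-\alpha_t)\nu_g/L_g$,
\begin{align}
\|y_t-x_t^\star\|^2&\le(1-\rho_t)\|a_t-x_t^\star\|^2,\label{eq:closer}\\
[g_t(a_t)]_+&\le C_g\,d_t.\label{eq:viol}
\end{align}
If the instance has Slater margin $\xi$, then also
\begin{align}
(1-\alpha_t)\,\xi/L_g&\le\alpha_t\,GD/L_f+Dd_t,\label{eq:weight}\\
|f_t(a_t)-f_t(x_t^\star)|&\le C_f\,d_t.\label{eq:reg}
\end{align}
\end{lemma}

Together, the two statements give our main result.

\begin{theorem}\label{thm:main}
On every smooth convex instance and for every $T$, Algorithm \ref{alg:main} satisfies
$$P_g^+\le2\,C_g\,\Gamma_n\,(D+V).$$
If the instance has Slater margin $\xi$, the same run also satisfies
$$R_d\le2\,C_f\,\Gamma_n\,(D+V).$$
\end{theorem}

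With strong convexity, \textsc{Track} is not needed. The \emph{memoryless variant} with step $\eta\in(0,1]$ starts from any $a_1\in\chi$, computes $y_t$ as in Algorithm \ref{alg:main}, and plays $a_{t+1}=a_t+\eta(y_t-a_t)$.

\begin{theorem}\label{thm:strong}
On a smooth instance, the memoryless variant has the following guarantees.
\begin{enumerate}
\item[(i)] Let $\nu_f,\nu_g>0$, $\kappa=\max\{L_f/\nu_f,L_g/\nu_g\}$ and $\eta=1$. Then
$$\|a_{t+1}-x_t^\star\|\le\sqrt{1-1/\kappa}\,\|a_t-x_t^\star\|\qquad\text{and}\qquad\max\{R_d,P_g\}\le2\kappa G\,(D+V).$$
\item[(ii)] Let $\nu_f>0$, $\nu_g\ge0$ and $\eta=1/2$, and assume Slater margin $\xi$. Then
$$\max\{R_d,P_g\}\le\frac{2G}{\gamma}(D+V),\qquad\text{where }\gamma=\min\Big\{\frac{\xi^2}{16L_g^2D^4},\ \frac{\nu_f\,\xi}{4(L_gGD+L_f\xi)}\Big\}.$$
\item[(iii)] Let $\nu_f,\nu_g\ge0$ and $\eta=1/2$. Then $P_g^+\le2C_g\sqrt{TD(D+2V)}$. With Slater margin $\xi$, also $R_d\le2C_f\sqrt{TD(D+2V)}$.
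\end{enumerate}
\end{theorem}

Without smoothness, a subgradient still gives a halfspace that contains $x_t^\star$, but its boundary may pass through $a_t$. Section \ref{app:nonsmooth} treats this case with a modification of \eqref{eq:h}.

\begin{theorem}\label{thm:nonsmooth}
Let $T\ge2$ and $G$ be known, and let $f_t,g_t$ be convex, possibly nonsmooth. Assume one of the following.
\begin{enumerate}
\item[(a)] The instance has a known Slater margin $\xi$. Put $\Lambda=\max\{1,GD/\xi\}$.
\item[(b)] The point $\Proj(a_t,\chi_t)$ is also revealed after $a_t$ is played. Put $\Lambda=1$.
\end{enumerate}
Then, with $\Gamma_{n,T}=8\sqrt{2n\ln T}+16\ln T+2$, a deterministic algorithm achieves
$$R_d\le3\Lambda G\,\Gamma_{n,T}\,(D+V)\qquad\text{and}\qquad P_g^+\le3G\,\Gamma_{n,T}\,(D+V).$$
\end{theorem}

Case (b) includes OCO without constraints, where $\chi_t=\chi$. The following lower bounds are proved in Section \ref{app:lower}.

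\begin{theorem}\label{thm:lower}
In each part there is a set $\chi$ with $D\le3$ on which every deterministic algorithm has instances with $G=1$ and the stated properties.
\begin{enumerate}
\item[(i)] For integers $n\ge1$ and $1\le N\le T$, let $B=\min\{N\sqrt n,\sqrt{TN/2}\}$. There is an instance in $\bbR^n$ with affine functions, Slater margin $1$, $D+V\le2N$ and $R_d\ge B$. There is another with affine functions, $D+V\le2N$ and $P_g^+\ge B$.
\item[(ii)] For integers $k\ge2$, $N\ge1$ and $T\ge2Nk^{k+1}$, there is a nonsmooth instance with $n=1$, $g_t\equiv-1$, $V\le N+1$ and $R_d\ge kN/2$.
\item[(iii)] For every $T$ there are two smooth convex instances with $n=2$, $L_f=L_g=1$, unique optimizers and $V=0$. The first has Slater margin $1$ and $P_g\ge T$. The second has no Slater margin and $R_d\ge T$.
\end{enumerate}
\end{theorem}

\begin{rem}
Theorem \ref{thm:strong}(i) has the same hypotheses on $f_t,g_t$, and the same metrics, as Theorems 1 and 2 of \cite{vaze}. The contraction factor there is at least $\max\{(1-\alpha\nu_f/(2L_f))^{1/2},(1-\alpha\nu_g/L_g)^{1/2}\}$ for a parameter $\alpha<1$, and it tends to $1$ as $\mathsf{dist}\to0$. Our factor is strictly smaller for every value of $\mathsf{dist}$, although no part of $\chi_t$ is revealed to us.
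\end{rem}

\begin{rem}
Treat $D,G,L_f,L_g,\xi$ as constants. By Theorems \ref{thm:main}, \ref{thm:strong}(iii) and \ref{thm:lower}(i), the minimax regret and violation on smooth convex instances with path-length at most $V\le T$ are of order
$$\min\big\{\sqrt n\,(1+V),\ \sqrt{T(1+V)}\big\},$$
up to a factor $\sqrt{\log(n+1)}$. Theorem \ref{thm:lower}(ii) allows $k$ of order $\log T/\log\log T$ for fixed $N$. So in fixed dimension, the factor $\Gamma_{n,T}$ is optimal up to $\log\log T$. Theorem \ref{thm:lower}(iii) explains why Theorem \ref{thm:main} bounds $P_g^+$ rather than $P_g$, and why its regret bound has an extra hypothesis.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set $K_t$ is the intersection of $\chi$ with a closed halfspace, or is all of $\chi$ if $y_t=a_t$. By \eqref{eq:closer} it contains $x_t^\star$. Every $x\in K_t$ satisfies $d_t\le\|x-a_t\|+\|x-y_t\|\le2\|x-a_t\|$, so $d_t\le2\Delta(a_t,K_t)$. Theorem \ref{thm:track} with $u_t=x_t^\star$ gives $\sum_td_t\le2\Gamma_n(D+V)$. Summing \eqref{eq:viol} and \eqref{eq:reg} completes the proof.
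\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Let $e_t=\|a_t-x_t^\star\|$. Expanding the square and using \eqref{eq:closer},
\begin{equation}\label{eq:relax}
\|a_{t+1}-x_t^\star\|^2=(1-\eta)e_t^2+\eta\|y_t-x_t^\star\|^2-\eta(1-\eta)d_t^2\le(1-\eta\rho_t)e_t^2-\eta(1-\eta)d_t^2.
\end{equation}
In case (i), $\rho_t\ge1/\kappa$, so the right side is at most $(1-\gamma)e_t^2$ with $\gamma=1/\kappa$. In case (ii), \eqref{eq:weight} reads $\xi/L_g\le Dd_t+\alpha_t(GD/L_f+\xi/L_g)$. Hence
$$d_t\ge\frac{\xi}{2L_gD}\qquad\text{or}\qquad\alpha_t\ge\frac{L_f\xi}{2(L_gGD+L_f\xi)}.$$
The first alternative gives $d_t^2/4\ge\gamma D^2\ge\gamma e_t^2$, and the second gives $\rho_t/2\ge\gamma$. So the right side of \eqref{eq:relax} is again at most $(1-\gamma)e_t^2$.

We finish these two cases as in \cite{mokhtari,vaze}. The triangle inequality gives $e_{t+1}\le(1-\gamma/2)e_t+\|x_{t+1}^\star-x_t^\star\|$. Summing and using $e_1\le D$, we get $\sum_te_t\le2(D+V)/\gamma$. Both $R_d$ and $P_g$ are at most $G\sum_te_t$.

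In case (iii), \eqref{eq:relax} gives $d_t^2/4\le e_t^2-\|a_{t+1}-x_t^\star\|^2$. Also $e_{t+1}^2-\|a_{t+1}-x_t^\star\|^2\le2D\|x_{t+1}^\star-x_t^\star\|$. Hence $\sum_td_t^2\le4D(D+2V)$, and the claim follows from the Cauchy--Schwarz inequality, \eqref{eq:viol} and \eqref{eq:reg}.
\end{proof}

Before the remaining proofs, we compare \textsc{Track} with the chasing algorithms on which it builds. Sellke's functional Steiner point \cite{sellke} averages the gradient of the conjugate work function over the unit ball, and its analysis uses an average of that function as a potential. We keep this potential, with Gaussian weights. Playing the previous position of a chaser from \cite{sellke,argue} would already prove Theorem \ref{thm:track}, and with Lemma \ref{lem:step} also Theorem \ref{thm:main}, with $O(\min\{n,\sqrt{n\log T}\})$ in place of $\Gamma_n$. The factor $\sqrt{\log T}$ arises because one discards a tail of values of $\theta$ whose probability is about $1/T$.

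The new element in \textsc{Track} is the choice of the point. By Helly's theorem, used as in the proof of the centerpoint theorem, only $n+1$ directions have to be handled at once. Tails of probability about $1/n$ can therefore be discarded. The resulting point may move a long way between slots, which costs nothing here. We do not claim that it can be computed in polynomial time.

\begin{proof}[Proof of Lemma \ref{lem:step}]
Drop the index $t$ and write $f^\star=f(x^\star)$. By \eqref{eq:smooth}, for $x\in\chi$,
\begin{equation}\label{eq:sandwich}
0\le F(x)-\frac{f(x)-f^\star}{L_f}\le\frac{1-\nu_f/L_f}{2}\|x-a\|^2,\qquad
0\le Q(x)-\frac{g(x)}{L_g}\le\frac{1-\nu_g/L_g}{2}\|x-a\|^2.
\end{equation}
We first find $\alpha\in[0,1]$ and $\beta=1-\alpha$ such that
\begin{equation}\label{eq:kkt}
y\text{ minimizes }\alpha F+\beta Q\text{ over }\chi,\qquad\alpha F(y)\ge0,\qquad\beta Q(y)\ge0.
\end{equation}

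Case a) $\min_\chi Q<0$. The convex program that defines $y$ is strictly feasible. So there is a multiplier $\mu\ge0$ such that $y$ minimizes $F+\mu Q$ over $\chi$ and $\mu Q(y)=0$. Take $\alpha=1/(1+\mu)$. Since $g(y)\le L_gQ(y)\le0$, the point $y$ is feasible for $g$, and thus $L_fF(y)\ge f(y)-f^\star\ge0$.

Case b) $\min_\chi Q\ge0$. Take $\alpha=0$. Then \eqref{eq:kkt} holds by the definition of $y$.

The function $\alpha F+\beta Q$ is $1$-strongly convex, so its value at $x\in\chi$ exceeds its value at $y$ by at least $\frac12\|x-y\|^2$. With the upper bounds in \eqref{eq:sandwich}, this gives, for all $x\in\chi$,
\begin{equation}\label{eq:master}
0\le\alpha F(y)+\beta Q(y)\le\alpha\frac{f(x)-f^\star}{L_f}+\beta\frac{g(x)}{L_g}+\frac{1-\rho}{2}\|x-a\|^2-\frac12\|x-y\|^2.
\end{equation}
The last two terms add up to at most $\frac12(\|x-a\|-\|x-y\|)(\|x-a\|+\|x-y\|)\le Dd$.

Take $x=x^\star$ in \eqref{eq:master}. The first two terms on the right are nonpositive. This proves \eqref{eq:closer} and, by \eqref{eq:kkt},
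\begin{equation}\label{eq:small}
\alpha F(y)\le Dd,\qquad\beta Q(y)\le Dd.
\end{equation}
In case a) $Q(y)\le0$, and in case b) $\beta=1$. So $Q(y)\le Dd$ in both cases. The definition of $Q$ now gives $g(a)\le L_gQ(y)+Gd\le C_gd$, which is \eqref{eq:viol}.

Now assume Slater margin $\xi$. Taking $x=s_t$ in \eqref{eq:master} and using $f(s_t)-f^\star\le GD$ proves \eqref{eq:weight}. Let $E=f(a)-f^\star-Gd$. Then $E\le GD$ and $E\le L_fF(y)$, so $\alpha E\le L_fDd$ by \eqref{eq:small}. If $E>0$, multiplying \eqref{eq:weight} by $EL_g/\xi$ gives
$$\beta E\le\frac{L_g}{\xi}\Big(\alpha E\,\frac{GD}{L_f}+E\,Dd\Big)\le\frac{2L_gGD^2}{\xi}\,d.$$
So, whatever the sign of $E$, we have $f(a)-f^\star\le(G+L_fD+2L_gGD^2/\xi)\,d\le C_fd$. In the other direction, \eqref{eq:slater} and \eqref{eq:viol} give $f^\star-f(a)\le GDC_gd/\xi\le C_fd$. This proves \eqref{eq:reg}.
\end{proof}

Theorem \ref{thm:track} follows from two lemmas. The first shows that the required point exists, and the second that its distance from $K_t$ is paid for by a potential.

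\begin{lemma}\label{lem:helly}
The points $a\in\chi$ that satisfy \eqref{eq:admissible} for all $v$ and $b$ form a nonempty compact convex set.
\end{lemma}
\begin{proof}
Each pair $(v,b)$ defines a compact convex subset of $\chi$. By Helly's theorem, a family of compact convex sets in $\bbR^n$ has a common point if every $n+1$ of them do. So fix pairs $(v_i,b_i)$ for $i=1,\dots,n+1$, and let $S=\bigcap_iS_{v_i}$. Markov's inequality for $\|\Theta\|^2$ and the Gaussian tail bound give
$$\Pr(\Theta\notin S)\le4n\sigma^2+(n+1)e^{-\tau^2/2}=\frac14+\frac14.$$
Let $a=\E[\nabla h_{t-1}(\Theta)\mid\Theta\in S]$, which lies in $\chi$ by convexity. For every $i$,
$$\ip{v_i}{a}-b_i=\frac{\E[(\ip{v_i}{\nabla h_{t-1}(\Theta)}-b_i)\mathbf 1\{\Theta\in S\}]}{\Pr(\Theta\in S)}\le2\,\E\big[(\ip{v_i}{\nabla h_{t-1}(\Theta)}-b_i)_+\mathbf 1\{\Theta\in S_{v_i}\}\big].$$
Thus $a$ belongs to all $n+1$ sets.
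\end{proof}

Let $\varphi$ be the density of $\Theta$, and define $\Psi_t=\int_{\cB(0,1)}h_t(\theta)\varphi(\theta)\,d\theta$.

\begin{lemma}\label{lem:drop}
For every $t\ge1$, $\ \Psi_{t-1}-\Psi_t\ge\dfrac{\sigma}{8\tau}\,\Delta(a_t,K_t)$.
\end{lemma}
\begin{proof}
If $\|\theta\|\le1$, then $\ip{\theta}{u_t}-\|u_t-u_{t-1}\|\le\ip{\theta}{u_{t-1}}$. Deleting the last point of a path in \eqref{eq:h} therefore shows that
\begin{equation}\label{eq:mono}
h_t\le h_{t-1}\quad\text{on }\cB(0,1).
\end{equation}
This settles the case $a_t\in K_t$. Otherwise let $\delta=\Delta(a_t,K_t)$, $v=(a_t-\Proj(a_t,K_t))/\delta$ and $b=\ip{v}{a_t}-\delta$. Then $\ip{v}{u}\le b$ for all $u\in K_t$.

Put $\lambda=\sigma/\tau\le1/2$, and let $\theta\in S_v$ be a point where $h_{t-1}$ is differentiable. Both $\theta$ and $\theta+\lambda v$ lie in $\cB(0,1)$. Every path in the definition of $h_t$ ends in $K_t$, so
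$$h_t(\theta+\lambda v)\le h_t(\theta)+\lambda b\le h_{t-1}(\theta)+\lambda b.$$
By convexity, $h_{t-1}(\theta+\lambda v)\ge h_{t-1}(\theta)+\lambda\ip{v}{\nabla h_{t-1}(\theta)}$. Subtracting, and using \eqref{eq:mono} at $\theta+\lambda v$, we get
\begin{equation}\label{eq:gap}
(h_{t-1}-h_t)(\theta+\lambda v)\ge\lambda\big(\ip{v}{\nabla h_{t-1}(\theta)}-b\big)_+.
\end{equation}
Since $\ip{v}{\theta}\le\sigma\tau$ and $\tau^2\ge4$,
\begin{equation}\label{eq:ratio}
\frac{\varphi(\theta+\lambda v)}{\varphi(\theta)}=\exp\Big(-\frac{\lambda\ip{v}{\theta}}{\sigma^2}-\frac{\lambda^2}{2\sigma^2}\Big)\ge\exp\Big(-1-\frac1{2\tau^2}\Big)\ge\frac14.
\end{equation}
By \eqref{eq:mono}, restricting the integral $\Psi_{t-1}-\Psi_t$ to $S_v+\lambda v\subseteq\cB(0,1)$ can only decrease it. Hence
\begin{align*}
\Psi_{t-1}-\Psi_t&\ge\int_{S_v}(h_{t-1}-h_t)(\theta+\lambda v)\,\varphi(\theta+\lambda v)\,d\theta\\
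&\stackrel{(a)}\ge\frac\lambda4\,\E\Big[\big(\ip{v}{\nabla h_{t-1}(\Theta)}-b\big)_+\mathbf 1\{\Theta\in S_v\}\Big]
\stackrel{(b)}\ge\frac\lambda8\big(\ip{v}{a_t}-b\big)=\frac{\lambda\delta}{8},
\end{align*}
where $(a)$ uses \eqref{eq:gap} and \eqref{eq:ratio}, and $(b)$ is \eqref{eq:admissible}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:track}]
By Lemma \ref{lem:helly}, the point of least norm in \textsc{Track} exists and is unique. Using the path $\bu$ with $u_0=u_1$ in \eqref{eq:h} gives $h_T(\theta)\ge\ip{\theta}{u_T}-V_\bu$. On $\cB(0,1)$ we also have $h_0(\theta)\le\ip{\theta}{u_T}+D$. Thus $\Psi_0-\Psi_T\le D+V_\bu$. Now sum Lemma \ref{lem:drop} over $t$, and note that $8\tau/\sigma=32\sqrt{2n\ln(4n+4)}\le\Gamma_n$.
\end{proof}

\section{Conclusions}
Regret and violation bounds that are linear in the path-length require neither strong convexity nor access to the feasible set. Giving up strong convexity costs a factor between $\sqrt n$ and $\sqrt{n\log(n+1)}$. Giving up smoothness as well costs a factor that is at most logarithmic in the horizon. We have not closed the gap of $\sqrt{\log(n+1)}$ in the smooth case or the logarithmic gaps in the nonsmooth case, and we have not given an efficient implementation of \textsc{Track}.

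\section{Proof of Theorem \ref{thm:nonsmooth}}\label{app:nonsmooth}
Consider the following game. After playing $a_t\in\chi$, the algorithm receives a vector $v_t$ with $\|v_t\|\le1$. Write $r_t(u)=\ip{v_t}{a_t-u}$. A hidden sequence $u_t\in\chi$ satisfies $r_t(u_t)\ge0$, and the algorithm's loss is $\sum_tr_t(u_t)$.

For a fixed hidden point, this is the cutting-plane game of \cite{gollapudi}. Its optimal loss $O(D\sqrt n)$ was attained in \cite{gupta}, following \cite{sakaue}, and that bound is better than ours when $V_\bu=0$. For a moving point and $n=1$, a factor $O(\log T)$ times the path-length was obtained in \cite{pricing}. We need a moving point in any dimension. Our rule averages a perturbed leader \cite{kalai}, where the leader is a whole path.

In this section let $\tau=\sqrt{2\ln T}\ge1$, $\sigma=8\tau$ and $M=\sigma(\sqrt n+\tau)=\Gamma_{n,T}-2$. Let $\Theta\sim N(0,\sigma^2I)$, with density $\varphi$. For $t\ge0$ define
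$$H_t(\theta)=\max\Big\{\ip{\theta}{u_{t+1}}+\sum_{s=1}^t\big(r_s(u_s)-M\|u_{s+1}-u_s\|\big)\ :\ u_1,\dots,u_{t+1}\in\chi,\ r_s(u_s)\ge0\text{ for }s\le t\Big\}.$$
The choice $u_s=a_s$ for $s\le t$ is feasible, so $H_t$ is finite. Like $h_t$, it is convex, and its gradient lies in $\chi$ almost everywhere.

\begin{lemma}\label{lem:cut}
Suppose that $a_t\in\chi$ and $\|a_t-\E\nabla H_{t-1}(\Theta)\|\le D/T$ for all $t\le T$. Then every sequence $\bu$ in $\chi$ with $r_t(u_t)\ge0$ for all $t$ satisfies
$$\sum_{t=1}^Tr_t(u_t)\le\Gamma_{n,T}(D+V_\bu).$$
\end{lemma}
\begin{proof}
We start with the estimate behind the Gaussian mechanism of differential privacy \cite{dwork}. For measurable $\psi:\bbR^n\to[0,D]$ and $\|w\|\le4$,
\begin{equation}\label{eq:shift}
\E\psi(\Theta+w)\le2\,\E\psi(\Theta)+D/T.
\end{equation}
Indeed, the event $\ip{\Theta}{w}>4\sigma\tau$ has probability at most $e^{-\tau^2/2}=1/T$. Outside this event, $\varphi(\theta)/\varphi(\theta+w)\le\exp(4\tau/\sigma+8/\sigma^2)\le e^{5/8}<2$.

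Fix $t$, and write $v=v_t$ and $Y(\theta)=\ip{v}{\nabla H_{t-1}(\theta)-a_t}$. Then $|Y|\le D$ and $|\E Y(\Theta)|\le D/T$. Let $Z(\theta)=D(\|\theta\|-M)_+$. For $\lambda\ge1$, every path allowed in the definition of $H_t$ satisfies
$$\ip{\theta}{u_{t+1}}-M\|u_{t+1}-u_t\|+r_t(u_t)\le\ip{\theta}{u_t}+Z(\theta)+\lambda r_t(u_t)=\ip{\theta-\lambda v}{u_t}+\lambda\ip{v}{a_t}+Z(\theta).$$
Maximizing over paths and then using convexity, we get for almost every $\theta$ that
$$H_t(\theta)\le H_{t-1}(\theta-\lambda v)+\lambda\ip{v}{a_t}+Z(\theta)\le H_{t-1}(\theta)-\lambda Y(\theta-\lambda v)+Z(\theta).$$
Use $\lambda=4$ if $Y(\theta-4v)>0$, and $\lambda=1$ otherwise. In both cases,
\begin{equation}\label{eq:Hstep}
H_t(\theta)-H_{t-1}(\theta)\le Y_-(\theta-v)-4Y_+(\theta-4v)+Z(\theta).
\end{equation}
Apply \eqref{eq:shift} to $\psi=Y_-$ with $w=-v$, and to $\psi=Y_+(\cdot-4v)$ with $w=4v$. This gives
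$$\E Y_-(\Theta-v)\le2\,\E Y_-(\Theta)+D/T,\qquad4\,\E Y_+(\Theta-4v)\ge2\,\E Y_+(\Theta)-2D/T.$$
Gaussian concentration states that $\Pr(\|\Theta\|\ge\sigma(\sqrt n+s))\le e^{-s^2/2}$ for $s\ge0$. Hence
$$\E Z(\Theta)\le D\sigma\int_\tau^\infty e^{-s^2/2}\,ds\le\frac{D\sigma}{\tau}e^{-\tau^2/2}=\frac{8D}{T}.$$
So the expectation of the right side of \eqref{eq:Hstep} is at most $-2\,\E Y(\Theta)+11D/T\le13D/T$. Summing over $t$ gives $\E H_T(\Theta)\le\E H_0(\Theta)+13D$.

Since $\E\Theta=0$, we have $\E H_0(\Theta)\le D\,\E\|\Theta\|\le D\sigma\sqrt n$. The path $\bu$ with $u_{T+1}=u_T$ gives $\E H_T(\Theta)\ge\sum_tr_t(u_t)-MV_\bu$. Therefore $\sum_tr_t(u_t)\le MV_\bu+(\sigma\sqrt n+13)D$. Finally $\sigma\tau=16\ln T\ge11$, so $\sigma\sqrt n+13\le M+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonsmooth}]
We use an exact penalty. In case (a) let $p_t=[g_t]_+$. In case (b) let $p_t=G\,\Delta(\cdot,\chi_t)$, as in \cite{supantha}. In both cases $p_t$ is convex, vanishes on $\chi_t$, and is at least $[g_t]_+$ on $\chi$. The feedback determines a subgradient of $p_t$ at $a_t$ of norm at most $G$. Moreover,
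$$A_t:=f_t(a_t)-f_t(x_t^\star)+\Lambda p_t(a_t)\ge0,$$
by \eqref{eq:slater} in case (a), and because $f_t$ is $G$-Lipschitz in case (b).

Let $w_t$ be the resulting subgradient of $f_t+2\Lambda p_t$ at $a_t$. Its norm is at most $3\Lambda G$, and
$$\ip{w_t}{a_t-x_t^\star}\ge A_t+\Lambda p_t(a_t)\ge\max\big\{|f_t(a_t)-f_t(x_t^\star)|,\ \Lambda[g_t(a_t)]_+\big\}\ge0.$$
Play $a_t=\E\nabla H_{t-1}(\Theta)$ with $v_t=w_t/(3\Lambda G)$. Lemma \ref{lem:cut} with $u_t=x_t^\star$ gives both bounds.
\end{proof}

Each value of $\nabla H_{t-1}$ is found by solving one convex program. Because Lemma \ref{lem:cut} tolerates an error of $D/T$, the expectation can be replaced by the mean of $O(T^2\log(T/\varepsilon))$ samples per slot. The bounds then hold with probability at least $1-\varepsilon$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Part (i). We repeat in blocks the usual hypercube construction for chasing and cutting planes (see, e.g., \cite{gupta}). Let $m=\min\{n,\lfloor T/N\rfloor\}$ and $\chi=[-1/\sqrt m,1/\sqrt m]^m\times\{0\}^{n-m}$, so that $D=2$. Split the first $Nm$ slots into $N$ blocks of length $m$. If $t$ is the $i$th slot of a block, choose $\epsilon_i\in\{-1,1\}$ with $\epsilon_ia_{t,i}\le0$, and let $\ell_t(x)=1/\sqrt m-\epsilon_ix_i$. Then $\ell_t\ge0$ on $\chi$ and $\ell_t(a_t)\ge1/\sqrt m$. All the functions $\ell_t$ of the block vanish at the vertex $(\epsilon_1,\dots,\epsilon_m,0,\dots,0)/\sqrt m$.

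Use $(f_t,g_t)=(\ell_t,-1)$ for the first instance and $(f_t,g_t)=(0,\ell_t)$ for the second. In both, use $(0,-1)$ in any remaining slots. The vertex of a block is optimal throughout that block, and the last vertex stays optimal afterwards. With these optimizers, $V\le2(N-1)$. The regret of the first instance and the violation of the second are at least $N\sqrt m\ge B$.

Part (ii). Let $\chi=[-1,1]$ and $f_t(x)=|x-x_t^\star|$, and put $m_j=k^{j-k}/2$ for $0\le j\le k$. The adversary works in phases. The optimizer is constant during a phase, and is fixed only when the phase ends. This is legitimate because the algorithm is deterministic and the choice will agree with all the feedback given.

Let $z$ be the optimizer of the previous phase, initially $0$. Suppose that $z\le0$, as the other case is symmetric. In the $j$th slot of the phase, $1\le j\le k$, the adversary responds to the action $a$ as follows.
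\begin{itemize}
\item If $a-z<m_j$, it returns the derivative $-1$. If also $j=k$, the phase ends with optimizer $z+1$.
\item If $a-z\ge m_j$, it returns $+1$, and the phase ends with optimizer $z+m_{j-1}$.
\end{itemize}
The new optimizer lies in $\chi$. It is strictly to the right of every action of the phase that was answered with $-1$, and strictly to the left of an action answered with $+1$. So the feedback is correct.

With the first ending, the optimizer moves by $1$, and each of the $k$ slots has regret at least $1/2$. With the second, it moves by $m_{j-1}$, and the last slot has regret at least $(k-1)m_{j-1}$. In both cases the regret of the phase is at least $k/2$ times the move, and the move lies in $[k^{-k}/2,1]$. Stop when the moves first add up to at least $N$, and keep the optimizer fixed from then on. This takes at most $2Nk^k$ phases, hence at most $2Nk^{k+1}\le T$ slots. It gives $V\le N+1$ and $R_d\ge kN/2$.

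Part (iii). Let $\chi=[-1,1]^2$. We construct smooth convex functions with a common minimizer $u$ whose second coordinate is not revealed by the feedback. Start with $I_0=[-1,1]$. In slot $t$, let $c_t$ be the midpoint of $I_{t-1}$. If $a_{t,1}\ge c_t$, let $\epsilon_t=1$ and let $I_t$ be the leftmost quarter of $I_{t-1}$. Otherwise let $\epsilon_t=-1$ and let $I_t$ be the rightmost quarter. The affine function $\ell_t(x)=\epsilon_t(x_1-c_t)+4^{-t}$ satisfies $\ell_t(a_t)\ge4^{-t}$, and $\ell_t(u)<0$ whenever $u_1\in I_t$.

Put $\mu=4^{-T}/8$. For $u\in I_T\times[-1,1]$, define
$$\psi_{t,u}(z)=\max\{\ell_t(z),\mu\|z-u\|\},\qquad\phi_{t,u}(x)=\min_{z\in\bbR^2}\Big\{\mu\,\psi_{t,u}(z)+\frac12\|x-z\|^2\Big\}.$$
The function $\psi_{t,u}$ is convex, $1$-Lipschitz and nonnegative, and it vanishes only at $u$. Hence the Moreau envelope $\phi_{t,u}$ is convex, $\mu$-Lipschitz and nonnegative, has a $1$-Lipschitz gradient, and vanishes only at $u$.

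For $z\in\cB(a_t,2\mu)$ we have $\ell_t(z)\ge6\mu$ and $\mu\|z-u\|\le4\mu$, so $\psi_{t,u}=\ell_t$ on this ball. The minimum that defines $\phi_{t,u}(a_t)$ is therefore attained at $z=a_t-(\mu\epsilon_t,0)$, and
$$\phi_{t,u}(a_t)=\mu\,\ell_t(a_t)-\mu^2/2,\qquad\nabla\phi_{t,u}(a_t)=(\mu\epsilon_t,0).$$
Neither depends on $u$, so the adversary can choose $u$ after slot $T$. It takes any $u_1\in I_T$, and $u_2\in\{-1,1\}$ with $\sum_t|a_{t,2}-u_2|\ge T$. Such a sign exists because the two sums add up to $2T$.

For the first instance let $f_t=\phi_{t,u}$ and $g_t(x)=x_2-2$. For the second let $f_t(x)=x_2$ and $g_t=\phi_{t,u}$. In both, $u$ is the unique optimizer in every slot, so $V=0$. The sum $\sum_t|a_{t,2}-u_2|$ equals $P_g$ in the first instance and $R_d$ in the second. \hfill$\square$

\begin{rem}
The need for a Slater margin does not come from the absolute values in $R_d$. In the second instance, take $f_t(x)=\zeta_tx_2$ with independent uniform signs $\zeta_t$, and let $u_2\in\{-1,1\}$ have the sign opposite to $\sum_t\zeta_t$. Then $V=0$, and the signed regret has expectation $\E|\sum_t\zeta_t|=\Omega(\sqrt T)$.
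\end{rem}

\end{document}
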